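# Designs that permit consistent estimation of signal variance under arbitrary stationary noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuroscientists judge an encoding model against the part of the measured variance that the stimuli can explain. The shuffle estimator of Benjamini and Yu estimates this signal variance without bias under stationary noise, and it is consistent when the dependence in the noise decays. We ask when any estimator can do without the decay.

We answer this question for all fixed designs that show each stimulus a bounded number of times. The stimulus effects are i.i.d., the noise is strictly stationary and independent of them, and both have bounded fourth moments. Their laws are otherwise unknown. A uniformly consistent estimator exists if and only if the number of arithmetic progressions needed to describe the repeats, as a signed sum, tends to infinity. The proof uses a noise construction that hides the signal, a nonlinear estimator, and a version of Cohen's idempotent theorem for finite intervals. Among designs whose reversal separates every pair of repeats, some admit no consistent estimator. Others admit a uniformly consistent estimator although no shuffle estimator is uniformly consistent.

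*Key words:* explainable variance, fMRI, idempotent theorem, minimax risk, random effects, shuffle estimator, stationarity.

## 1. Introduction

In an event-related fMRI experiment, a subject views a long sequence of images and one response per presentation is recorded at each voxel. An encoding model tries to predict these responses from the images. Poor predictions may mean that the model is inadequate, or that the voxel carries little signal. To tell the two apart, experimenters show images several times and estimate the variance that the repeats share.

Correlated noise also makes repeats resemble each other. Benjamini and Yu (2013) remove this effect by permuting the data in a way that conserves the contribution of the noise and breaks up the repeats. Under stationarity, reversing time conserves the noise. Their *shuffle estimator* is then unbiased whatever the autocorrelation. Their consistency result asks for more: the dependence must decay, which for Gaussian data they express through the eigenvalues of the noise correlation matrix. They recommend choosing the design so that the permutation mixes the images well.

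### Estimation from stationarity alone

Can a better estimator make the decay assumption unnecessary? Existing methods do not say. The estimators of Sahani and Linden (2003) and Hsu, Borst and Theunissen (2004) compare independent repetitions of a stimulus sequence. The recent analysis of noise ceilings by Maier et al. (2026) assumes independent trials and summable autocovariances. The shift test of Harris (2020) needs only stationarity, but its guarantee concerns false rejections and not the accuracy of an estimate.

We show that the answer depends on an arithmetic property of the design. For each lag, list the times at which the current image will be shown again after that lag. Write each list by adding and subtracting residue classes, and count the classes used. For i.i.d. effects and strictly stationary noise with bounded fourth moments, and with a bounded number of repeats per image, uniformly consistent estimation is possible exactly when the smallest such count tends to infinity. When it does, we need no normality, mixing or ergodicity. When it stays bounded, every estimator fails, even for uncorrelated noise.

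Section 2 describes the model. Section 3 states the criterion and derives it from four propositions. Section 4 applies it to prediction accuracy, Section 5 gives examples, and Section 6 discusses its limits. The propositions are proved in the supplementary material, which is included below.

## 2. Preliminaries

### 2.1. The measurements

A design $X$ assigns an image $h(t)\in\{1,\dots,m\}$ to each time $t=1,\dots,T$. We identify it with its $T\times m$ incidence matrix. The design is fixed, and no image appears more than $n$ times, where $n\ge2$. We observe

$$Y_t=A_{h(t)}+\varepsilon_t,\qquad t=1,\dots,T,$$

under the following assumptions.

1. The effects $A_j$ are i.i.d., with mean zero, variance $\sigma_A^2$ and $\mathbb EA_j^4\le1$.
2. The noise $(\varepsilon_t)_{t\in\mathbb Z}$ is strictly stationary and independent of the effects, with mean zero and $\mathbb E\varepsilon_t^4\le1$.

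The minimax risk of the design is

$$R(X)=\inf_{\hat\sigma^2}\ \sup\ \mathbb E\big(\hat\sigma^2(\mathbf Y)-\sigma_A^2\big)^2,$$

where the supremum is over all such laws. Since $\sigma_A^2\in[0,1]$, a uniformly consistent estimator exists along a sequence of designs exactly when $R(X)\to0$. By Jensen's inequality, randomized estimators give the same value of $R(X)$.

### 2.2. Shuffle estimators

Suppose each image appears exactly $n$ times, and let $\mathrm{MS}_{\rm bet}(\mathbf Y)$ be the sample variance of the image averages $\bar Y_1,\dots,\bar Y_m$. The shuffle estimator for a noise-conserving permutation $P$ is

$$\frac{\mathrm{MS}_{\rm bet}(\mathbf Y)-\mathrm{MS}_{\rm bet}(P\mathbf Y)}{1-\alpha},$$

where the known constant $\alpha<1$ makes it unbiased. This constant is smallest when $P$ separates every pair of repeats. Shuffle estimators and their averages are unbiased quadratic forms in $\mathbf Y$.

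### 2.3. Repeat patterns

The *repeat pattern* at lag $d$ is the sequence

$$x_d(t)=\mathbf 1\{h(t)=h(t+d)\},\qquad t=1,\dots,T-d.$$

**Definition 1.** The *complexity* $\kappa(f)$ of an integer sequence on a finite interval is the least $c$ for which

$$f(t)=\sum_{l=1}^c\pm\mathbf 1\{t\equiv r_l \pmod{p_l}\}$$

holds on the whole interval. The complexity of a design is $\kappa(X)=\sum_{d=1}^{T-1}\kappa(x_d)$.

The moduli may be arbitrarily large and may differ from term to term. In particular, a single time point costs one term.

We use two further summaries of the design. The first is $k(X)$, the number of lags with $x_d\ne0$. For the second, define the *Wiener norm* of a sequence on an interval $I$ by

$$\|f\|_W=\min\{\|\mu\|:\hat\mu=f\text{ on }I\}
=\max\Big\{\Big|\sum_{t\in I}w_tf(t)\Big|:\ \sup_\theta\Big|\sum_{t\in I}w_te^{it\theta}\Big|\le1\Big\}.\tag{2.1}$$

Here $\mu$ ranges over complex measures on the circle, and $\|\mu\|$ is total variation. The two expressions agree by the Hahn–Banach and Riesz theorems. Put $W(X)=\max_d\|x_d\|_W$.

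## 3. Estimability of the signal variance

### 3.1. The criterion

**Theorem 1.** *Fix $n$, and consider any sequence of designs that show each image at most $n$ times. Under the model of Section 2.1,*

$$R(X)\to0\quad\Longleftrightarrow\quad\kappa(X)\to\infty.$$

### 3.2. Noise that hides the signal

Stationary noise can have a random conditional correlation on each residue class. If the signal changes only a few of these correlations, it is lost in their variability.

**Proposition 1.** *Every design satisfies*

$$R(X)\ge\frac1{6000\,\max\{1,\kappa(X)\}^3}.$$

*The bound holds even if the effects are known to be Gaussian with $\sigma_A^2\in[1/8,1/4]$, and the noise is known to be uncorrelated with Gaussian marginals.*

### 3.3. Two ways to estimate

One irregular lag is enough for estimation. The products $\varepsilon_t\varepsilon_{t+d}$ form a stationary process, so a contrast with a small Fourier transform suppresses them.

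**Proposition 2.** *If $W(X)>1$, an unbiased quadratic estimator has mean squared error at most $150n/(W(X)-1)^2$ throughout the model.*

Many different lags are also enough, however regular each of them is. Section 5.2 shows that unbiased quadratic estimators can fail in this case.

**Proposition 3.** *There is a constant $C_n$, depending only on $n$, such that every design with $k=k(X)\ge3$ satisfies*

$$R(X)\le C_n\sqrt{\frac{\log\log k}{\log k}}.$$

The bound does not involve $T$ or the positions of the repeats. The estimator is essentially an average of $(Y_b-\hat Y_b)Y_a$ over pairs of repeats $a<b$. The prediction $\hat Y_b$ is computed from a heavily corrupted copy of earlier data. The corruption hides the effect of the image, but leaves visible the noise structure that could distort many lags at once.

### 3.4. No other case remains

**Proposition 4.** *For every $M$ there is a finite $c(M)$ such that each zero–one sequence $f$ on a finite interval with $\|f\|_W\le M$ has $\kappa(f)\le c(M)$.*

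This is a finite-interval form of the idempotent theorems of Helson (1953, 1955) and Cohen (1960). Green and Sanders (2008) bound the number of terms for a transform that is zero–one on a whole group. Here the transform is known to be zero–one only on an interval, so their result does not apply directly.

*Proof of Theorem 1.* If $\kappa(X)$ is bounded along a subsequence, Proposition 1 keeps the risk away from zero there. Conversely, if $k(X)\le M$ and $W(X)\le M$, then $\kappa(X)\le Mc(M)$ by Proposition 4. Hence $\kappa(X)\to\infty$ forces $\max\{k(X),W(X)\}\to\infty$, and Propositions 2 and 3 give $R(X)\to0$. ∎

**Remarks.**

1. The bound 1 on the fourth moments is a normalization. By rescaling, any fixed positive bounds give the same criterion.

2. Stationarity of the covariance suffices for unbiasedness, but it cannot replace strict stationarity here. Let $K=XX'-I$, so that $\|K\|_{\rm op}\le n$, and let $\delta=1/(8n)$. Take Gaussian effects of variance $s\in\{0,2\delta\}$. Given a fair sign $\xi$, let the noise be $N(0,(\frac12-s)I+\xi\delta K)$. This noise is uncorrelated. The cases $(s,\xi)=(0,1)$ and $(2\delta,-1)$ give the same law for $\mathbf Y$. Thus, with only covariance stationarity, the two-point bound (S.1) gives a risk of at least $1/(128n^2)$ for every design.

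## 4. Evaluating prediction

The benchmark for an encoding model is the accuracy of the ideal predictor $f^*$, which knows the effects. This accuracy, $\mathrm{Corr}^2[f^*]$, is the squared sample correlation between the $A_j$ and the $\bar Y_j$. Without decay it need not approach a constant, because the realized noise level may remain random. We therefore target its value on the data actually collected.

**Corollary 1.** *Suppose each image appears exactly $n$ times, with $n$ fixed and $m\to\infty$. Restrict the model of Section 2.1 to $\sigma_A^2\ge1/8$. Statistics $\hat c(\mathbf Y)$ with $\hat c-\mathrm{Corr}^2[f^*]\to0$ in probability, uniformly over the model, exist if and only if $\kappa(X)\to\infty$.*

*Proof.* Let $s_A^2$, $s_\varepsilon^2$ and $s_{A\varepsilon}$ be the sample variances and covariance of the pairs $(A_j,\bar\varepsilon_j)$. Then

$$\mathrm{MS}_{\rm bet}=s_A^2+2s_{A\varepsilon}+s_\varepsilon^2,\qquad
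\mathrm{Corr}^2[f^*]\cdot\mathrm{MS}_{\rm bet}=(s_A^2+s_{A\varepsilon})^2/s_A^2.$$

The fourth moment bound gives $s_A^2-\sigma_A^2\to0$ uniformly in probability. Conditioning on the noise gives $\mathbb Es_{A\varepsilon}^2\le m/(m-1)^2$. So the product above equals $\sigma_A^2+o_P(1)$ uniformly.

Moreover, $\mathbb E\,\mathrm{MS}_{\rm bet}\le3$, and $\mathrm{MS}_{\rm bet}\ge1/16$ with probability tending uniformly to one. Multiplying or dividing by $\mathrm{MS}_{\rm bet}$ therefore converts a uniformly consistent estimator of either target into one of the other. Apply Theorem 1 and Proposition 1. ∎

## 5. Examples

In these examples each image appears twice, and each block uses new images.

### 5.1. A perfect shuffle with no consistent estimator

Repeat the block AABCBC. Its pairs of repeats are $(1,2),(3,5),(4,6)$, and reversal sends them to $(5,6),(2,4),(1,3)$. Reversal thus separates every pair. Yet $\kappa(X)\le3$, so the risk stays bounded away from zero. The two laws used to prove this do not depend on $T$, so even pointwise consistency is impossible.

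A long period need not help. Start with blocks AABB, and replace every $p$th block by ABAB. Then $\kappa(X)\le5$, however $p$ varies with $T$.

### 5.2. A consistent estimator exists, but every shuffle fails

Show $r$ images and then show them in reverse order. Do the same with the other $m-r$ images, where $0<r<m$ and $r\ne m/2$. Times $t\ne u$ share an image exactly when $t+u\equiv2r+1\pmod T$. Reversal changes this residue to $1-2r$, so it again separates every pair. Since $k(X)\ge m/2$, Proposition 3 gives $R(X)\to0$.

Now let $\mathbf Y'Q\mathbf Y$, with $Q$ symmetric, be unbiased throughout the model. Then $\operatorname{tr}Q=0$ and $\operatorname{tr}(QXX')=1$. Writing $v_\theta=(e^{it\theta})_{t\le T}$, we get

$$1=\sum_{t+u\equiv2r+1}Q_{tu}=\frac1T\sum_{j=1}^Te^{-i(2r+1)\theta_j}\,v_{\theta_j}'Qv_{\theta_j},\qquad\theta_j=2\pi j/T.$$

So $|v_\theta'Qv_\theta|\ge1$ for some $\theta$. Take no signal, and take $\varepsilon_t=\cos(t\theta+\Phi)$ with a uniform phase $\Phi$. The estimator has mean zero, so it equals $\frac12\operatorname{Re}(e^{2i\Phi}v_\theta'Qv_\theta)$. It is therefore at least $1/4$ with probability at least $1/3$.

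No choice or average of shuffles that conserve all stationary noise is uniformly consistent on this design, and truncation at zero does not help.

### 5.3. A logarithmic rate

Use blocks AABB in the first half of the experiment and blocks ABAB in the second half. With independent noise, averaging the products of repeats has risk $O(1/T)$. Under our model, for large $T$ divisible by 8,

$$\frac{c_1}{\log^3T}\le R(X)\le\frac{c_2}{\log^2T}\tag{5.1}$$

with positive absolute constants. This is proved in Section S5. Slow convergence is thus unavoidable for some estimable designs.

## 6. Discussion

Theorem 1 determines how far the decay assumption behind the shuffle estimator can be dropped when the number of repeats is bounded. It also separates two goals of design. A small $\alpha$ means that a permutation breaks up the repeats. A large $\kappa(X)$ means that stationary noise cannot imitate them. Section 5.1 shows that the first does not imply the second. A simple way to secure the second is to use a growing number of distinct lags.

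The model describes one uninterrupted recording. Independence between many sessions is additional information, and our lower bounds do not apply when it is assumed.

The criterion is exact, but our upper and lower rates do not match. The proof of Proposition 4 gives no explicit value of $c(M)$. The estimator in Proposition 3 comes from a minimax argument and is not a practical algorithm. Sharp rates, a computable estimator and the case of growing $n$ remain open here.

## Supplementary material

### S1. Proof of Proposition 1

We use Le Cam's two-point bound. If two laws of $\mathbf Y$ are within $1/2$ in total variation and their signal variances differ by $\delta$, then

$$\text{the larger of the two risks is at least }\delta^2/8.\tag{S.1}$$

Indeed, the two losses sum to at least $\delta^2/2$, and the minimum of the two densities has mass at least $1/2$.

**Lemma 1.** *Let $d_1,\dots,d_c$ be lags, with $c\ge1$. Let $(\mathcal P_1,\dots,\mathcal P_c)$ be random partitions of $\mathbb Z$, with finitely many possible values and a shift-invariant joint law. Suppose one can always choose cells $C_l\in\mathcal P_l$ and $v_l\in\{-1,0,1\}$ such that*

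$$x_d=\sum_{l:\,d_l=d}v_l\mathbf 1_{C_l}\quad\text{on }[1,T-d],\text{ for every }d.$$

*Then $R(X)\ge1/(6000c^3)$, under the restrictions stated in Proposition 1.*

*Proof.* Put $a=1/(8c)$. Give each cell of each partition an independent weight with density $f(x)=a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$. Let $\xi_l(t)$ be the weight of the cell of $\mathcal P_l$ that contains $t$.

Take $N(0,s)$ effects, with $s\le1/4$. Given the partitions and weights, let the noise be centered Gaussian with

$$\operatorname{var}(\varepsilon_t)=\tfrac12-s,\qquad\operatorname{cov}(\varepsilon_t,\varepsilon_{t+d})=\sum_{l:\,d_l=d}\xi_l(t).$$

The off-diagonal entries in a row have absolute sum at most $2ca=1/4$, so this is a valid covariance. Unconditionally, the noise is strictly stationary and uncorrelated, with $N(0,\frac12-s)$ marginals. The moment bounds hold.

Conditionally, $\mathbf Y$ is Gaussian with variances $1/2$. Its covariances are given by the same formula, after the weight of each $C_l$ is increased by $sv_l$. Thus $s$ affects the data only by translating at most $c$ independent weights.

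We have $\int((\sqrt f)')^2=16\pi^2c^2$. Translation by $\delta$ therefore moves $\sqrt f$ by at most $4\pi c\delta$ in $L^2$. Squared Hellinger distance is subadditive over products, so changing $s$ by $\delta$ changes the law of $\mathbf Y$ by at most $4\pi c^{3/2}\delta$ in total variation.

Compare $s=1/8$ with $s=1/8+\delta$, where $\delta=1/(8\pi c^{3/2})$. By (S.1) the risk is at least $1/(512\pi^2c^3)\ge1/(6000c^3)$. ∎

For Proposition 1, use one partition for each term in Definition 1, namely the partition into residue classes modulo $p_l$. If $\kappa(X)=0$, use the trivial partition with $v_1=0$. ∎

### S2. Proof of Proposition 2

Choose a lag $d$ and weights $w_t$ that attain $W=W(X)$ in (2.1). By rotating and taking real parts, we may assume that the weights are real and $\sum w_tx_d(t)=W$. Subtract $\sum_tw_t$ from $w_1$. The new weights satisfy

$$\sum w_t=0,\qquad\sup_\theta\Big|\sum w_te^{it\theta}\Big|\le2,\qquad\sum w_t^2\le4,\qquad\sum w_tx_d(t)\ge W-1.$$

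Use the estimator $\sum w_tY_tY_{t+d}\big/\sum w_tx_d(t)$, and write

$$Y_tY_{t+d}=\sigma_A^2x_d(t)+\varepsilon_t\varepsilon_{t+d}+Z_t.$$

The process $\varepsilon_t\varepsilon_{t+d}$ is stationary with variance at most one. Its weighted sum has mean zero and, by the spectral representation, variance at most 4.

Given the noise, the $Z_t$ are centered, and two of them are independent unless they involve a common image. Each therefore interacts with at most $4n$ indices, including its own. Since $\mathbb EZ_t^2\le9$, we get $\mathbb E(\sum w_tZ_t)^2\le144n$. The two weighted sums are uncorrelated, which proves the bound. ∎

### S3. Proof of Proposition 3

The proof looks for a level of corruption at which more information barely improves prediction. This idea comes from energy increment arguments [Tao (2006)] and from pinning, or correlation rounding [Montanari (2008), Raghavendra and Tan (2012)]. The additional difficulty is that the signal makes the data nonstationary and has an unknown law. We handle it by placing the data between two stationary experiments, in the sense of Blackwell (1953).

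Fix an integer $L\ge2$, and put

$$\lambda=\frac1{n(2L+1)},\qquad\gamma=\frac\lambda6,\qquad\eta_g=\gamma^{L+3-g}\ \ (1\le g\le L+1),\qquad\beta=\frac2{\lambda\eta_1}.$$

Let $q=(nL)^{C_0L}$, where $C_0$ is a large absolute integer. We prove that

$$k(X)\ge n^2Lq\quad\Longrightarrow\quad R(X)\le C/\sqrt L.\tag{S.2}$$

Taking $L$ as large as possible gives the proposition; small $k$ is covered by $R(X)\le1$. In this section $C$ denotes absolute constants and $\|\cdot\|$ is the $L^2$ norm.

#### S3.1. Readings

A *reading* of a number $x$ at *strength* $\eta\le1$ is $V=\lambda x+U \bmod 2\pi$. The error $U$ is independent of everything else and has density $1+\eta\cos u$ relative to the uniform law.

The *proxy* of the reading is $2\sin V/(\lambda\eta)$. It is bounded by $\beta$ when $\eta\ge\eta_1$, and its mean given $x$ is $x^\circ:=\sin(\lambda x)/\lambda$. We have $|x^\circ|\le|x|$ and $|x^\circ-x|\le\lambda x^2/2$, so

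$$\|\varepsilon_t^\circ-\varepsilon_t\|\le1/L,\qquad\|Y_t^\circ-Y_t\|\le1/L.\tag{S.3}$$

The next lemma removes a shared effect from several readings, at the price of weakening them.

**Lemma 2.** *Let $A$ have mean zero and variance at most one. Let $U_1,\dots,U_r$ be independent errors of strength $\eta$, with $r\le1/\lambda$. There is an independent random vector $Z$ on the $r$-torus, whose law depends on that of $A$, such that the variables $\lambda A+U_j+Z_j$ are independent errors of strength $\gamma\eta$.*

*Proof.* The characteristic function $\chi$ of $A$ satisfies $|\chi(u)|\ge1/2$ for $|u|\le1$. Prescribe

$$\mathbb Ee^{i\ell\cdot Z}=\frac{\gamma^{|\ell|_1}}{\chi(\lambda\sum_j\ell_j)}\quad\text{for }\ell\in\{-1,0,1\}^r,$$

and let all other Fourier coefficients be zero. The coefficients are Hermitian, and the nonconstant ones have absolute sum at most

$$2\big((1+2\gamma)^r-1\big)\le2(e^{1/3}-1)<1.$$

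They therefore define a probability density. The vector $(\lambda A+U_j+Z_j)_j$ has coefficients $(\gamma\eta/2)^{|\ell|_1}$ on $\{-1,0,1\}^r$ and zero elsewhere, as required. ∎

#### S3.2. A smaller experiment

Choose one pair of repeats for each lag in use, and keep at most one pair per image. At least $k(X)/n^2\ge Lq$ pairs $a_i<b_i$ remain. Their lags $d_i=b_i-a_i$ are distinct, and so are their images. Sort $Lq$ of them by $b_i$, and divide them into $L$ consecutive groups of size $q$.

Starting from $S_1=\varnothing$, define

$$O_g=\bigcup_{i\in\text{group }g}\big(\{a_i,b_i\}\cup(b_i-S_g)\big),\qquad
S_{g+1}=\{b_i-t:\ i\in\text{group }g,\ t\in O_g,\ t<b_i\}.$$

Then $S_g\subset S_{g+1}$. Every element of $S_{g+1}$ is positive and smaller than each $b_i$ in group $g+1$, so by induction $O_g\subset[1,T]$. Also $|O_g|\le q(|S_g|+2)$ and $|S_{g+1}|\le q|O_g|$. Hence $O=\bigcup_gO_g$ satisfies $\log|O|\le CL\log q$.

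For each $g\le L$ and $t\in O_g$, draw $2g-1$ *main* readings and one *spare* reading of $Y_t$, all at strength $\eta_{g+1}$. The estimator will use only these readings.

*Reduction to finitely many signal laws.* An image contributes at most $r=2nL^2$ readings. Given the noise, their joint density is linear in the values $\chi(j\lambda)$, $|j|\le r$, with coefficients of absolute sum at most $2^r$. Different images are independent given the noise.

Suppose two signal laws agree to within $\delta=1/(L|O|2^r)$ in these values and in their variances. The laws of all the readings are then within $1/L$ in total variation, and the risks of any $[0,1]$-valued estimator differ by at most $3/L$. At this cost we may restrict the signal law to a set of $M\le(C/\delta)^{2r+1}$ laws. Thus $\log M\le Cn^2L^4\log q$, and for large $C_0$,

$$q\ge L^2\beta^4,\qquad q\ge L\beta^2\log M.\tag{S.4}$$

*Reduction to a prior.* The readings have bounded densities on a torus. The $[0,1]$-valued estimators form a weakly compact convex subset of $L^2$, on which every risk is convex and weakly lower semicontinuous. The minimax theorem [Fan (1953)] therefore identifies the minimax risk with the supremum of the Bayes risks over finitely supported priors.

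Fix such a prior, and let $F$ be the random signal law. Given $F$, the effects are i.i.d. and independent of the noise. The noise is then a mixture of stationary processes, so it is stationary with fourth moment at most one. All expectations below include the prior.

#### S3.3. Choosing a level

Let $e_g$ be the least mean squared error for predicting $\varepsilon_0$ from $F$ and from $2g-1$ readings of strength $\eta_g$ of each $\varepsilon_{-u}$, $u\in S_g$. Since $e_g\in[0,1]$, some $g\le L$ satisfies

$$e_g-e_{g+1}\le1/L.\tag{S.5}$$

From now on we use only this level. Write $\eta=\eta_{g+1}$, and number its pairs so that $b_1<\dots<b_q$.

Extend the main errors $U_{t,c}$, $c\le2g-1$, to an i.i.d. family over all $t\in\mathbb Z$. Call the unobserved variables $\lambda\varepsilon_t+U_{t,c}$ the *clean* readings. Define

$$\mu_t=\mathbb E[\varepsilon_t\mid F,\text{ clean readings on }t-S_g],\qquad\rho_t=\varepsilon_t-\mu_t.$$

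These processes are stationary, and given $F$ they are independent of the effects. Lemma 2 with $A=0$ gives $\|\rho_t\|^2\le e_g$. Also $\mathbb E\rho_t^4\le16$.

Let $\mathcal G_i$ be generated by the main readings of $Y_t$ for $t\in O_g$ with $t<b_i$. Put $p_i=\mathbb E[Y_{b_i}\mid\mathcal G_i]$. Writing $\tilde Y_t$ for the proxy of the spare reading, we use the estimator

$$\hat\sigma^2=\frac1q\sum_{i=1}^q(\tilde Y_{b_i}-p_i)\,\tilde Y_{a_i},\tag{S.6}$$

truncated to $[0,1]$.

#### S3.4. The prediction captures only noise

**Lemma 3.** $q^{-1}\sum_i\|p_i-\mu_{b_i}\|^2\le C/L$.

*Proof.* We make three comparisons.

(a) *The noise.* Let $\mathcal H_i$ be generated by $F$, all the effects, and the clean readings on $b_i-S_{g+1}$. It contains $\mathcal G_i$, and $\mu_{b_i}$ is $\mathcal H_i$-measurable. The effects carry no information about the noise once $F$ is known. By stationarity, the error in predicting $\varepsilon_{b_i}$ from $\mathcal H_i$ is therefore at least $e_{g+1}$.

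The error in predicting it from $(\mathcal G_i,F)$ is at most $e_g$. To see this, apply Lemma 2, image by image, to the main readings on $b_i-S_g$. There are at most $n(2g-1)\le1/\lambda$ of them per image. The result is exactly the experiment that defines $e_g$, shifted by $b_i$.

By Pythagoras and (S.5), both $\mathbb E[\varepsilon_{b_i}\mid\mathcal G_i,F]$ and $\mu_{b_i}$ lie within $L^{-1/2}$ of $\mathbb E[\varepsilon_{b_i}\mid\mathcal H_i]$.

(b) *The effect.* Generate each error from the uniform law with probability $1-\eta$, and from the density $1+\cos u$ otherwise. Let $E$ be the event that all main errors attached to image $h(b_i)$ come from the uniform law. On $E$, the readings carry no information about its effect once $F$ is known. The event is independent of the effect. Conditioning also on $\mathbf 1_E$ and using Jensen's inequality, we obtain

$$\big\|\mathbb E[A_{h(b_i)}\mid\mathcal G_i,F]\big\|^2\le\mathbb P(E^c)\le\eta/\lambda\le1/L.$$

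(c) *The signal law.* Let $V_i$ be one main reading at $b_i$. For $i<q$ it is $\mathcal G_{i+1}$-measurable. The chain rule for mutual information therefore gives $\sum_iI(F;V_i\mid\mathcal G_i)\le\log M$. Applying Pinsker's inequality to the proxy of $V_i$ yields

$$\sum_i\big\|\mathbb E[Y_{b_i}^\circ\mid\mathcal G_i,F]-\mathbb E[Y_{b_i}^\circ\mid\mathcal G_i]\big\|^2\le2\beta^2\log M\le2q/L.$$

By (S.3), we may replace $Y^\circ$ by $Y$ after changing the constant. Combining (a), (b) and (c) proves the lemma. ∎

#### S3.5. The remaining noise averages out

Put $D_j=q^{-1}\sum_{i\le j}\rho_{b_i}\varepsilon_{a_i}$, with $D_0=0$.

**Lemma 4.** $\mathbb E\min\{1,D_q^2\}\le C/\sqrt L$.

*Proof.* Let $\psi(x)=\sqrt{1+x^2}-1$. Then $|\psi'|\le1$, $0\le\psi''\le1$ and $\min\{1,x^2\}\le3\psi(x)$. Since $\|\rho_{b_j}\varepsilon_{a_j}\|\le2$, Taylor's theorem gives

$$\mathbb E\psi(D_q)\le\frac1q\sum_j\mathbb E\big[\psi'(D_{j-1})\rho_{b_j}\varepsilon_{a_j}\big]+\frac2q.\tag{S.7}$$

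For the analysis, introduce two further readings of every $\varepsilon_t$ at strength $\eta$, with proxies $\varepsilon_t'$ and $\varepsilon_t''$. Let $\mathcal F$ be generated by $F$ and by all $2g+1$ readings of the noise at each point of $-S_{g+1}$. This is the experiment that defines $e_{g+1}$, and $\mu_0$ is $\mathcal F$-measurable. Hence

$$\|\mathbb E[\rho_0\mid\mathcal F]\|^2=\|\rho_0\|^2-e_{g+1}\le1/L.\tag{S.8}$$

Set $D_j'=q^{-1}\sum_{i\le j}(\varepsilon_{b_i}'-\mu_{b_i})\varepsilon_{a_i}'$. The $2q$ times $a_i,b_i$ are distinct. So, given $F$, the noise and the main errors, the summands are independent with means $(\varepsilon_{b_i}^\circ-\mu_{b_i})\varepsilon_{a_i}^\circ$. By (S.3) and (S.4),

$$\mathbb E|D_j'-D_j|\le C/L+C\beta^2/\sqrt q\le C/L.\tag{S.9}$$

Since $|\psi'(x)-\psi'(y)|^2\le2|x-y|$, replacing $D_{j-1}$ by $D_{j-1}'$ in (S.7) costs at most $C/\sqrt L$.

Now shift time by $-b_j$ in the $j$th expectation. Let $\phi_j$ be the shifted version of $\psi'(D_{j-1}')$. Before the shift, this variable uses $F$ and readings at times in $O_g$ that precede $b_j$. So $\phi_j$ is $\mathcal F$-measurable, and $|\phi_j|\le1$. By stationarity the average in (S.7) becomes $\mathbb E[\rho_0\zeta]$, where

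$$\zeta=\frac1q\sum_j\phi_j\varepsilon_{-d_j}.$$

Let $\zeta''=q^{-1}\sum_j\phi_j\varepsilon_{-d_j}''$. It is $\mathcal F$-measurable because $d_j\in S_{g+1}$. The $\phi_j$ do not use the last family of readings. Since the lags are distinct, the errors of the readings $\varepsilon''_{-d_j}$ are independent. Thus

$$\|\zeta-\zeta''\|\le1/L+\beta/\sqrt q\le2/L.$$

Also $\|\zeta\|\le1$. By (S.8),

$$\mathbb E[\rho_0\zeta]\le L^{-1/2}\|\zeta''\|+\|\zeta-\zeta''\|\le C/\sqrt L.\qquad∎$$

#### S3.6. The risk

In (S.6), replace $\tilde Y$ by $Y$. As in (S.9), this costs at most $C/L$ in $L^1$. Next replace $p_i$ by $\mu_{b_i}$. By Lemma 3 and Cauchy–Schwarz, this costs at most $C/\sqrt L$ in $L^1$. Writing $A_i$ for the effect shared by pair $i$, we are left with

$$\frac1q\sum_i(A_i+\rho_{b_i})(A_i+\varepsilon_{a_i})
=\sigma_A^2+D_q+\frac1q\sum_i\big\{A_i^2-\sigma_A^2+A_i(\rho_{b_i}+\varepsilon_{a_i})\big\}.$$

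Given $F$, the noise and the errors, the terms in braces are independent and centered. Their average has $L^2$ norm at most $3/\sqrt q$.

Hence $\hat\sigma^2-\sigma_A^2=D_q+\Delta$, with $\mathbb E|\Delta|\le C/\sqrt L$. After truncation the loss is at most $2\min\{1,D_q^2\}+2|\Delta|$. Lemma 4 bounds its mean by $C/\sqrt L$. The prior was arbitrary, so (S.2) follows. ∎

### S4. Proof of Proposition 4

We use two published theorems.

* **Cohen (1960).** Let a zero–one function on a discrete abelian group be the Fourier transform of a finite measure on the dual group. Then it is a finite integer combination of indicators of cosets of subgroups.
* **McGehee, Pigno and Smith (1981).** For integers $t_1<t_2<\cdots$ and any trigonometric polynomial with these frequencies,
$$\sum_j\frac{|c_j|}j\le C\Big\|\sum_jc_je^{it_j\theta}\Big\|_{L^1},$$
with $C$ absolute.

The first theorem will give the structure near the middle of the interval. The second carries it to the ends.

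**Lemma 5.** *Let $f$ be integer-valued on an interval of $N$ points. Suppose it vanishes on $2\ell+1$ consecutive points, with $\ell\ge1$. Then it has at most $2\exp(C\|f\|_W\sqrt{N/\ell})$ nonzero values.*

*Proof.* Translate so that $f$ vanishes on $[-\ell,\ell]$, and let $b$ be the right endpoint. Extend $f$ to $\mathbb Z$ using a minimizing measure in (2.1).

The sequence $\tau=\ell^{-1}\mathbf 1_{[0,\ell-1]}*\mathbf 1_{[1-\ell,b]}$ is finitely supported, equals one on $[0,b]$, and vanishes for $t\le-\ell$. By Cauchy–Schwarz, its trigonometric polynomial has $L^1$ norm at most $\sqrt{N/\ell}$. So $\tau f$ is the coefficient sequence of a polynomial of $L^1$ norm at most $\|f\|_W\sqrt{N/\ell}$.

If $f$ has $r$ nonzero values on $[0,b]$, they are the first $r$ nonzero coefficients of this polynomial. The second theorem gives $\log(r+1)\le C\|f\|_W\sqrt{N/\ell}$. The left side is symmetric. ∎

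Suppose Proposition 4 fails. Then there are zero–one sequences $f_\nu$ with $\|f_\nu\|_W\le M$ and $\kappa(f_\nu)\to\infty$. Their lengths $N_\nu$ tend to infinity. Center their intervals at zero, up to rounding.

Fix a nonprincipal ultrafilter, and let $\mathbb Z^*$ be the corresponding ultrapower of $\mathbb Z$. A set or function is *internal* if it is represented by a sequence of ordinary sets or functions. We use the fact that a nonempty internal set bounded below has a least element, and likewise above. Let $N\in\mathbb Z^*$ and the internal function $f$ be represented by $N_\nu$ and by $f_\nu$, extended by zero. Put

$$H=\{t\in\mathbb Z^*:\ j|t|<N\text{ for every }j\in\mathbb N\}.$$

This is a subgroup of $\mathbb Z^*$, and it is convex in the ordering.

Each $f_\nu$ is the restriction of the transform of a combination of four positive measures of mass at most $M$. The ultralimits of these four transforms are positive definite functions on the discrete group $H$. By Bochner's theorem, $f|_H$ is the transform of a finite measure. By Cohen's theorem, it is a finite integer combination of coset indicators. These cosets need not come from arithmetic progressions, and the next lemma repairs this.

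**Lemma 6.** *Let $f$ be internal, and let $f|_H$ be a finite integer combination of coset indicators. Then $f$ agrees on $H$ with a finite integer combination of indicators of sets $a+p\mathbb Z^*$, where $a,p\in\mathbb Z^*$ and $p\ge0$.*

*Proof.* Two subgroups are commensurable if their intersection has finite index in both. Collect the subgroups in the given combination into commensurability classes, and replace each class by its intersection. This gives $f|_H=u_1+\dots+u_r$. Each $u_i$ is nonzero, invariant under a subgroup $H_i$, and supported on finitely many cosets of $H_i$. No two $H_i$ are commensurable. We use induction on $r$, the case $r=0$ being trivial.

The relation "$H_j\cap H_i$ has finite index in $H_j$" partially orders these subgroups. Let $H_1$ be minimal. Then each other $H_j$ has infinite image in $H/H_1$.

Write $\Delta_hu=u(\cdot+h)-u$. A nonzero finitely supported function on $H/H_1$ has a finite stabilizer. We can therefore choose $h_j\in H_j$ successively so that $\Delta_{h_r}\cdots\Delta_{h_2}u_1\ne0$. These differences annihilate $u_2,\dots,u_r$. So the internal function

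$$G=\Delta_{h_r}\cdots\Delta_{h_2}f$$

is, on $H$, nonzero, $H_1$-invariant and supported on finitely many cosets $t_l+H_1$, with $G(t_l)\ne0$.

Consider the internal set

$$D=\{h\in\mathbb Z^*:\ G(t_l+h)=G(t_l)\text{ for all }l\}.$$

Translation by $h\in D\cap H$ maps the finite support in $H/H_1$ into itself, and hence onto itself. It follows that $H'=D\cap H$ is the stabilizer of $G|_H$. This group contains $H_1$ with finite index.

If $H'=\{0\}$, then $u_1$ is finitely supported and has the required form with $p=0$. Otherwise, let $p$ be the least positive element of $D$. It lies in $H$ by convexity. We claim that $H'=p\mathbb Z^*\cap H$.

If some positive multiple $jp\in H$ were outside $D$, there would be a least such $j\in\mathbb Z^*$, because $D$ is internal and $H$ is convex. But $(j-1)p$ and $p$ would both lie in the group $H'$, a contradiction. This proves one inclusion. Division with remainder and the minimality of $p$ prove the other.

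Let $e=[H':H_1]$. The subgroup $eH'=ep\mathbb Z^*\cap H$ lies in $H_1$ and has finite index there. So $u_1$ has the required form in this case too. Subtract the corresponding internal function from $f$, and apply the induction hypothesis. ∎

By Lemma 6, $f$ agrees on $H$ with a function $f^0=\sum_{l\le c}\pm\mathbf 1_{a_l+p_l\mathbb Z^*}$, where $c$ is finite. Let $\ell\le N/3$ be the largest element of $\mathbb Z^*$ such that $f=f^0$ on $[-\ell,\ell]$. Then $\ell\notin H$, since otherwise $\ell+1$ would also qualify. Hence $N\le j\ell$ for some ordinary integer $j$.

For a set of indices $\nu$ in the ultrafilter, the sequence $f_\nu-f_\nu^0$ therefore vanishes on $[-\ell_\nu,\ell_\nu]$, with $N_\nu/\ell_\nu\le j$. Indicators of residue classes and of points have Wiener norm at most one, so this sequence has norm at most $M+c$. Lemma 5 bounds the number of its nonzero values independently of $\nu$, and each value has size at most $c+1$. Thus $\kappa(f_\nu)$ is bounded for infinitely many $\nu$, a contradiction. ∎

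### S5. Proof of (5.1)

The pattern $x_1$ has $T/4$ ones and vanishes on the second half of its interval. Lemma 5 gives $W(X)\ge c\log T$, and Proposition 2 gives the upper bound.

For the lower bound, let $J=\lceil\log_2T\rceil$, and let $u$ be uniform modulo $2^J$. For $0\le j\le J$, cut $\mathbb Z$ into intervals of length $2^j$ starting at $u$, and split each interval by residue modulo 4. The joint law of these partitions is shift-invariant.

Each of $x_1$ and $x_2$ is the indicator of two residue classes modulo 4, restricted to an interval. That interval is a disjoint union of grid intervals, with at most two of each length. Lemma 1 therefore applies with each partition used four times for each lag, so that $c=8(J+1)$. ∎
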